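# Integer optimization over every efficiently constructible linear extension of the spanning tree polytope of $K_n$ is NP-hard under randomized reductions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integer optimization over Martin's extended formulation of the spanning tree polytope is NP-hard when the auxiliary variables carry costs, as was recently shown in answer to a question of Kaibel. We prove that changing the formulation does not help. For every linear extended formulation of the spanning tree polytope of $K_n$ that can be constructed in polynomial time, minimizing a linear function over the points with integral edge variables is NP-hard under randomized reductions. For objectives that are nonnegative on these points, so is approximation within a factor $n^{1/4-\varepsilon}$. Exact minimization remains hard if the constraints only imply $x(E(S))\le |S|-\eta$, for a fixed $\eta>0$ and all nonempty vertex sets of size up to a sufficiently large multiple of $\log n$. The reduction labels a layered graph at random and computes its costs from the Farkas multipliers of the given formulation.

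## 1 Problem and result

Let $E$ be the edge set of the complete graph on $[n]$, and let $E(S)$ be the set of edges inside $S\subseteq[n]$. A *compact formulation* is a sequence of pairs $(Q_n,X_n)$ with two properties.

- $Q_n\subseteq\mathbb R^E\times\mathbb R^{d(n)}$ is a rational polyhedron whose equations and inequalities can be written down in time polynomial in $n$.
- $X_n\subseteq Q_n$, and the projection of $X_n$ to the edge variables $x$ is exactly the set of incidence vectors of spanning trees.

The formulation is *exact* if $Q_n$ projects onto the spanning tree polytope. In the main example, $X_n$ consists of all points of $Q_n$ with integral $x$. Auxiliary variables may also be required to be integral, provided that every tree keeps a lift. The optimization problem receives $n$ in unary and a rational affine function $c$ of all the variables, and asks for
$$\mathrm{OPT}(c)=\inf\{c(p):p\in X_n\}.\tag{1}$$
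A constant term in $c$ can be absorbed using $x(E)=n-1$.

Kaibel [2] asked for the complexity of (1) for Martin's formulation [3], whose auxiliary variables orient the tree from every root. The note [1] proves NP-hardness in that case. Its reduction uses the meaning of those variables, so it leaves open whether some other compact formulation keeps the tractability of the minimum spanning tree problem. For planar graphs one does: every vertex of Williams's extension [4] projects to a tree (see [5]). Lower bounds on the size of linear descriptions cannot settle the question. Perfect matchings, for example, have a small and tractable integer program whose integer hull has exponential extension complexity [6].

**Theorem 1.** *For every exact compact formulation, problem (1) is NP-hard under randomized reductions. For each $0<\varepsilon<1/4$, so is approximating $\mathrm{OPT}(c)$ within a factor $n^{1/4-\varepsilon}$ for objectives that are nonnegative on $X_n$. A polynomial-time algorithm for either task would imply $\mathrm{NP}=\mathrm{RP}$.*

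No symmetry is assumed, and the auxiliary variables need have no combinatorial meaning. The proof uses only a weakened form of the subtour inequalities.

**Theorem 2.** *For every compact formulation there is a constant $K$ with the following property. Let $\varepsilon>0$, and let an integer $s=s(n)$ and a rational $\eta=\eta(n)\in(0,1]$ be computable in time polynomial in $n$. Suppose that, for all large $n$, we have $12\le s\le n^{1/2-\varepsilon}$ and every point of $Q_n$ satisfies*
$$x(E(S))\le |S|-\eta\qquad(1\le |S|\le s).\tag{2}$$
*Then a randomized polynomial-time algorithm maps each CNF formula to a number $n$, larger than any prescribed constant, and an objective $c$ that is nonnegative on $X_n$, such that:*

- *if the formula is unsatisfiable, then always $\mathrm{OPT}(c)\ge1$;*
- *if it is satisfiable, then $\mathrm{OPT}(c)\le \frac K\eta\sqrt{\frac{\ln n}{s}}$ with probability at least $1/2$.*

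For Theorem 1 we may take $\varepsilon$ rational, $\eta=1$ and $s=\lfloor n^{1/2-\varepsilon}\rfloor$. The ratio of the two bounds then exceeds $n^{1/4-\varepsilon}$ for large $n$. For a fixed $\eta>0$, the bounds are already separated when $s$ is a sufficiently large multiple of $\log n$.

## 2 Reduction

We use the PCP theorem [7] in the following form. There are a rational $\delta>0$ and a polynomial-time map from CNF formulas to formulas with one to three literals per clause that preserves satisfiability. If the input is unsatisfiable, every assignment falsifies at least a $4\delta$ fraction of the output clauses.

We first make the clauses monotone. A *constraint* is a set $C$ of one to three Boolean variables together with a bit $b(C)$. It is *violated* if all its variables equal $b(C)$. Regard the literals as independent variables. Each clause gives a constraint with bit $0$, and each occurrence of a literal gives a constraint with bit $1$ on that literal and its negation.

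A satisfying assignment violates none of these constraints. Conversely, given values for all literals, read a truth assignment from the positive ones. Each clause that it falsifies has a violated constraint among its own at most four. We thus obtain a list $\mathcal C$ of $k$ constraints, repetitions allowed, on a set $V$ of at most $3k$ variables. Either $\mathcal C$ is satisfiable, or every assignment violates at least $\delta k$ of its members.

Choose a sufficiently large $n$, polynomial in $k$, with $n^{2\varepsilon}\ge7k^3$. Put $N=\lfloor s/2\rfloor-2$, so that $N\ge s/4$ and $2N+4\le s$.

We build a graph $H$ on a set $\Omega$ of $n$ vertices, arranged in levels. In the table, $b,e\in\{0,1\}$, $v\in V$, $C\in\mathcal C$ and $D=(D_0,D_1)\in\mathcal C^2$.

| level | vertices | neighbors in the preceding level |
|---|---|---|
| 0 | $o$ | none |
| 1 | $r_{b,v,e}$, and at least $N$ spare vertices | $o$ |
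| 2 | $t_{b,v}$ | $r_{b,v,0}$ and $r_{b,v,1}$ |
| 3 | $u_{D,v}$ | $t_{b,v'}$ for $b\in\{0,1\}$ and $v'\in D_b$ |
| 4 | $q_{D,C}$ | $u_{D,v}$ for $v\in C$ |
| 5 | $4N$ leaves for each $q_{D,C}$ | $q_{D,C}$ |

Levels 2 to 5 are present in $N$ disjoint copies, which share levels 0 and 1. With $N$ spare vertices, the vertex count is
$$1+4|V|+N+N\bigl(2|V|+k^2|V|+k^3(4N+1)\bigr)\le28k^3N^2\le7k^3s^2\le n.$$
Further spare vertices bring it to $n$.

A spanning tree of $H$ is *structured* if every vertex other than $o$ has exactly one tree neighbor in the preceding level, its *parent*. Write $\kappa$ for the number of components and $\Omega_j$ for the union of levels $0,\dots,j$. For any tree $T$ on $\Omega$, set
$$g(T)=|E(T)\setminus E(H)|+\sum_{j=1}^4\bigl(\kappa(T[\Omega_j])-1\bigr).$$
This is a nonnegative integer. It is affine in the incidence vector $x$ of $T$, since $\kappa(T[S])=|S|-x(E(S))$. It vanishes on structured trees. Conversely, if $g(T)=0$, then every vertex other than $o$ has a tree edge to the preceding level. These account for all $n-1$ edges, so $T$ is structured.

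The *forbidden paths* are the following paths $(q,u,t,r)$ in the first copy:
$$\bigl(q_{D,C},\ u_{D,v},\ t_{b,v'},\ r_{b,v',e}\bigr),\qquad b=b(C),\quad v\in C,\quad v'\in D_b,\quad e=b(D_b).$$
There are at most $9k^3$ of them.

**Lemma 1 (Forbidden paths).**

*(a) If every assignment violates at least $\delta k$ constraints, then every structured tree contains at least $\delta^3k^3$ forbidden paths.*

*(b) If $\mathcal C$ is satisfiable, there is a structured tree $\tau$ that makes the same choices in all copies and has the following properties for every forbidden path $(q,u,t,r)$. The vertex $q$ is not a descendant of $t$. If $t$ is the parent of $u$, then $r$ is a leaf.*

*Proof.* (a) Work in the first copy. For each bit $b$, let $\alpha_b(v)=e$ when $t_{b,v}$ has parent $r_{b,v,e}$. Choose $D=(D_0,D_1)$ such that $\alpha_b$ violates $D_b$ for both $b$. Next let $\alpha_D(v)=b$ when the parent of $u_{D,v}$ has the form $t_{b,v'}$, and choose $C$ violated by $\alpha_D$. There are at least $(\delta k)^3$ choices of $(D,C)$.

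Follow parents from $q_{D,C}$. The first is $u_{D,v}$ with $v\in C$. The second is $t_{b,v'}$ with $v'\in D_b$ and $b=\alpha_D(v)=b(C)$. The third is $r_{b,v',e}$ with $e=\alpha_b(v')=b(D_b)$. This path is forbidden.

(b) Let $\alpha$ satisfy $\mathcal C$, and choose for each $C$ a variable $v(C)\in C$ with $\alpha(v(C))\ne b(C)$. In every copy, assign parents by
$$q_{D,C}\to u_{D,v(C)},\qquad u_{D,v}\to t_{\alpha(v),\,v(D_{\alpha(v)})},\qquad t_{b,v}\to r_{b,v,\alpha(v)}.$$
The ancestor of $q_{D,C}$ in level 2 has first index $1-b(C)$, so it is not $t$. If $t=t_{b,v'}$ is the parent of $u_{D,v}$, then $v'=v(D_b)$, and hence $\alpha(v')\ne e$. No copy of $t$ then chooses $r$, so $r$ is a leaf. ∎

We now define the costs. Write the inequalities of $Q_n$ as $\ell_1(p)\ge0,\dots,\ell_m(p)\ge0$ with affine $\ell_i$. We may assume that $m\ge2$ and that one $\ell_i$ is the constant $1$. By (2) and the affine Farkas lemma [8, Corollary 7.1h], each $S$ with $1\le|S|\le s$ has multipliers $a_i(S)\ge0$ such that
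$$\sum_{i=1}^m a_i(S)\,\ell_i(p)=|S|-\eta-x(E(S))\qquad(p\in Q_n).\tag{3}$$
Compute them by a fixed deterministic polynomial-time linear programming algorithm. For the given $n$, they are then functions of $S$ alone. At any lift of a tree $T$, the right side of (3) is $\kappa(T[S])-\eta$.

Choose a uniformly random bijection $\pi:\Omega\to[n]$, and use it to regard $g$ as an affine function on $Q_n$. For a vertex $q$ in level 4, let $L$ be its set of $4N$ leaves, and fix $\Lambda\subset L$ of size $2N$. For a set $\sigma$ of at most three vertices outside $\Lambda\cup\{q\}$, define
$$A_i(\sigma)=\mathbb E_R\;a_i\bigl(\pi(\{q\}\cup R\cup\sigma)\bigr),$$
where $R$ is a uniformly random subset of $\Lambda$. We write $ur$ for $\{u,r\}$, and so on, and $y_+$ for $\max(y,0)$. The *test* of a forbidden path $\gamma=(q,u,t,r)$ is the affine function
$$z_\gamma(p)=\sum_{i=1}^m\bigl(A_i(ur)-A_i(u)-A_i(utr)\bigr)_+\,\ell_i(p).\tag{4}$$

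The algorithm uses a sampled version $\hat z_\gamma$. It draws $mN$ independent sets $R$, independently of $\pi$, and replaces every expectation in (4) by the average over this one sample. The objective is
$$c=g+\frac1{\eta\delta^3k^3}\sum_\gamma\hat z_\gamma.\tag{5}$$

**Lemma 2 (Charged paths).** *For every outcome of the random choices, $\hat z_\gamma\ge0$ on $Q_n$. If a structured tree $T$ contains $\gamma$, then $\hat z_\gamma\ge\eta$ at every lift of $\pi T$.*

*Proof.* The first assertion holds because all coefficients and all $\ell_i$ are nonnegative. For every $R\subseteq\Lambda$, the set $\{q,u,r\}\cup R$ induces two components of $T$, whereas $\{q,u\}\cup R$ and $\{q,u,t,r\}\cup R$ each induce one. Dropping the positive parts and applying (3) gives $\hat z_\gamma\ge(2-\eta)-2(1-\eta)=\eta$. ∎

It remains to show that the tree of Lemma 1(b) pays little. The reason is that a vertex with many symmetric counterparts looks, to most terms of (3), like one more leaf of $q$.

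We use a standard maximal inequality. Suppose that, for each $i\in[m]$, the variables $\xi_{i1},\dots,\xi_{iJ}\in[-1,1]$ are independent with mean zero. If $J\ge N$, then
$$\mathbb E\max_i\frac1J\sum_{j=1}^J\xi_{ij}\le\theta,\qquad\text{where }\ \theta=\sqrt{\frac{2\ln m}{N}}.\tag{6}$$
Indeed, $\mathbb E\exp(\lambda\xi_{ij})\le\cosh\lambda\le\exp(\lambda^2/2)$. Jensen's inequality therefore gives $\lambda\,\mathbb E\max_i\sum_j\xi_{ij}\le\ln m+J\lambda^2/2$ for $\lambda>0$, and we take $\lambda=\sqrt{2\ln m/J}$.

For the analysis, fix a lift $p_T\in X_n$ of each tree $T$ on $[n]$. The algorithm does not need these points. Fix also a structured tree $\tau$ and a vertex $q$ in level 4. Let $w(\sigma)\in\mathbb R^m_{\ge0}$ have coordinates
$$w_i(\sigma)=A_i(\sigma)\,\ell_i(p_{\pi\tau}).$$
Norms below are 1-norms, and positive parts, minima and maxima of vectors are taken coordinatewise. Adding leaves of $q$ to a set containing $q$ does not change its number of components. Hence (3) gives, for every $\pi$,
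$$\|w(\sigma)\|=F(\sigma):=\kappa\bigl(\tau[\{q\}\cup\sigma]\bigr)-\eta.\tag{7}$$

**Lemma 3 (Interchangeable vertices).** *Let $\sigma$ and $W$ be disjoint sets outside $L\cup\{q\}$, with $1\le|W|\le2$ and $|\sigma\cup W|\le3$. Suppose that $W$ has $N$ pairwise disjoint images under automorphisms of $\tau$ that fix $L\cup\{q\}\cup\sigma$ pointwise. Then*
$$\mathbb E_\pi\bigl\|(w(\sigma)-w(\sigma\cup W))_+\bigr\|\le5\theta F(\sigma),\tag{8}$$
$$\mathbb E_\pi\bigl\|\min(w(\sigma),w(W))\bigr\|\le1-\eta+\theta F(\sigma).\tag{9}$$

*Proof.* Fix $U\subseteq L\setminus\Lambda$ with $|U|=|W|$. We first bound the left side of (8) with $U$ in place of $W$, and then compare $U$ with $W$.

Partition $\Lambda\cup U$ into blocks $B_1=U,B_2,\dots,B_J$ of size $|W|$, so that $J\ge N$. Fix $\pi$, let $R$ be a uniformly random subset of $\Lambda\cup U$, and put
$$h_i(R)=a_i\bigl(\pi(\{q\}\cup R\cup\sigma)\bigr)\ell_i(p_{\pi\tau}),\qquad \chi_j(R)=\mathbf 1[R\cap B_j=\emptyset]-\mathbf 1[B_j\subseteq R].$$
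The $h_i(R)$ are nonnegative with sum $F(\sigma)$. The $\chi_j$ are independent with mean zero. Setting $\Delta_{ij}=\mathbb E_R[h_i\chi_j]$, we obtain from (6)
$$\frac1J\sum_{j}\sum_i(\Delta_{ij})_+=\mathbb E_R\sum_ih_i(R)\,\frac1J\sum_j\mathbf 1[\Delta_{ij}>0]\,\chi_j(R)\le\theta F(\sigma).$$
Every permutation of $\Lambda\cup U$ is an automorphism of $\tau$. After averaging over $\pi$, all $j$ therefore contribute equally to the left side. Since $\Delta_{i1}=2^{-|W|}(w_i(\sigma)-w_i(\sigma\cup U))$, it follows that
$$\mathbb E_\pi\bigl\|(w(\sigma)-w(\sigma\cup U))_+\bigr\|\le4\theta F(\sigma).\tag{10}$$

Now let $Z=\{q\}\cup\Lambda\cup\sigma$. Consider any numbers $f_i(P)\in[0,1]$, defined for sets $P\subseteq[n]\setminus\pi Z$ of size $|W|$, that depend on $\pi$ only through $\pi|_Z$. We claim that
$$\mathbb E_\pi\sum_iw_i(\sigma)\bigl(f_i(\pi W)-f_i(\pi U)\bigr)\le\theta F(\sigma).\tag{11}$$
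Let $W_1,\dots,W_N$ be the disjoint images of $W$; they avoid $L\cup Z$. Choose disjoint sets $U_1,\dots,U_N\subseteq L\setminus\Lambda$ of size $|W|$.

Composing $\pi$ with an automorphism of $\tau$ that fixes $Z$ pointwise preserves the distribution of $\pi$, the labeled tree $\pi\tau$ and the restriction $\pi|_Z$. It therefore preserves $w(\sigma)$ and the functions $f_i$. Consequently $(W,U)$ may be replaced by any $(W_j,U_j)$ in (11). Averaging over $j$ and using (7), we bound the left side of (11) by
$$F(\sigma)\;\mathbb E_\pi\max_i\frac1N\sum_{j=1}^N\bigl(f_i(\pi W_j)-f_i(\pi U_j)\bigr).$$
Exchange the labels of $W_j$ and $U_j$ with probability $1/2$, independently for each $j$. This keeps $\pi$ uniform, leaves $\pi|_Z$ unchanged, and gives the $N$ summands independent random signs. Conditioning on the original $\pi$ and applying (6) proves (11).

Write $A_i(\sigma;P)=\mathbb E_{R\subseteq\Lambda}\,a_i(\pi(\{q\}\cup R\cup\sigma)\cup P)$. Apply (11) to each of
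$$f_i(P)=\Bigl(1-\frac{A_i(\sigma;P)}{A_i(\sigma)}\Bigr)_+\qquad\text{and}\qquad f_i(P)=\min\Bigl(1,\frac{A_i(\emptyset;P)}{A_i(\sigma)}\Bigr),$$
with $f_i=0$ when $A_i(\sigma)=0$. For the first choice, $w_i(\sigma)f_i(\pi W)=(w_i(\sigma)-w_i(\sigma\cup W))_+$, and likewise for $U$. Thus (10) gives (8). For the second, $w_i(\sigma)f_i(\pi W)=\min(w_i(\sigma),w_i(W))$. The corresponding sum for $U$ is at most $\|w(U)\|=1-\eta$, which gives (9). ∎

**Lemma 4 (Cost of a satisfying tree).** *For the tree $\tau$ of Lemma 1(b) and every forbidden path $\gamma$, we have $\mathbb E\,\hat z_\gamma(p_{\pi\tau})\le41\theta$.*

*Proof.* Let $\gamma=(q,u,t,r)$. We first show that
$$z:=z_\gamma(p_{\pi\tau})=\bigl\|(w(ur)-w(u)-w(utr))_+\bigr\|$$
has expectation at most $32\theta$.

The $N$ copies of $t$ have the same parent and isomorphic subtrees. Exchanging the subtree of $t$ with its counterpart in any copy is therefore an automorphism of $\tau$; for the first copy it is the identity. These $N$ exchanges fix $r$. They also fix $q$ and $L$, because $q$ lies in the first copy and is not a descendant of $t$.

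Suppose that $t$ is not the parent of $u$. Then the exchanges also fix $u$. Inequality (8) with $\sigma=ur$ and $W=t$ gives $\mathbb Ez\le5\theta F(ur)\le15\theta$.

Suppose instead that $t$ is the parent of $u$. Then $u$ is not the parent of $q$, so $q,u,r$ are pairwise nonadjacent in $\tau$. Hence
$$F(u)=F(r)=2-\eta,\qquad F(ur)=3-\eta.$$
The subtree exchanges show that Lemma 3 applies to $(\sigma,W)=(r,u)$ and to $(r,ut)$. It also applies to $(u,r)$, because the leaf $r$ can be exchanged with any spare vertex.

Let $\mu=\max(w(u),w(r))$. Inequality (9) for $(u,r)$ gives
$$\mathbb E\|\mu\|\ge2(2-\eta)-(1-\eta+2\theta)=F(ur)-2\theta.$$
Inequality (8) for $(u,r)$ and $(r,u)$ gives $\mathbb E\|(\mu-w(ur))_+\|\le20\theta$. Therefore
$$\mathbb E\|(w(ur)-\mu)_+\|=F(ur)-\mathbb E\|\mu\|+\mathbb E\|(\mu-w(ur))_+\|\le22\theta.$$
Since $\mu\le w(u)+w(r)$, inequality (8) for $(r,ut)$ now yields
$$\mathbb Ez\le\mathbb E\|(w(ur)-\mu)_+\|+\mathbb E\|(w(r)-w(utr))_+\|\le32\theta.$$

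To account for sampling, fix $\pi$ and one of the three sets $\sigma$ in (4). Define $h_i(R)$ as in the preceding proof, now for $R\subseteq\Lambda$. These nonnegative numbers sum to $F(\sigma)$. By the Cauchy–Schwarz inequality, the expected distance between $w(\sigma)$ and its sampled version is at most
$$\sum_i\sqrt{\frac{\mathbb E_Rh_i^2}{mN}}\le\sqrt{\frac{\sum_i\mathbb E_Rh_i^2}{N}}\le\frac{F(\sigma)}{\sqrt N}\le(|\sigma|+1)\theta.$$
The three errors add up to at most $9\theta$. ∎

We can now finish the proof of Theorem 2. The objective (5) is nonnegative on $X_n$. It is obtained from polynomially many linear programs of polynomial size, so its computation time and encoding length are polynomial.

Suppose that the formula is unsatisfiable, and let $p\in X_n$ lie above $\pi T$. If $T$ is not structured, then $c(p)\ge g(T)\ge1$. Otherwise Lemmas 1(a) and 2 give $c(p)\ge1$.

Suppose that the formula is satisfiable. Then $g(\tau)=0$, and Lemma 4 gives
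$$\mathbb E\,c(p_{\pi\tau})\le\frac{9k^3\cdot41\theta}{\eta\delta^3k^3}\le\frac{369}{\eta\delta^3}\sqrt{\frac{8\ln m}{s}}.$$
By Markov's inequality, $\mathrm{OPT}(c)$ is at most three times this bound with probability at least $2/3$. Since $\ln m=O(\ln n)$, this has the required form. With fair coins, $\pi$ can be sampled in polynomial time to within total variation distance $1/6$, leaving success probability at least $1/2$. This proves Theorem 2, and with it Theorem 1. ∎

**Corollary 1.** *Suppose that every $\ell_i$ of an exact compact formulation takes only the values $0$ and $1$ on $X_n$, as in a 0/1 program given by equations and variable bounds. Then (1) is NP-hard under randomized reductions even for combinations of the $x_e$ and $\ell_i$ with polynomially bounded integer coefficients.*

*Proof.* Write $c=g+\sum_i\lambda_i\ell_i$ with $\lambda_i\ge0$, and put
$$c'=2m\,g+\sum_i\lceil2m\min(1,\lambda_i)\rceil\,\ell_i.$$
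On $X_n$, the inequality $c\ge1$ implies $c'\ge2m$. The inequality $c<1/2$ implies $c'\le2mc+m<2m$. ∎

**Corollary 2.** *Let $G_n$ be a connected graph with a $K_n$ minor, where $G_n$ and the branch sets are computable in time polynomial in $n$. Theorem 1 holds with $G_n$ in place of $K_n$.*

*Proof.* Enlarge the branch sets to cover all vertices. Fix a spanning tree inside each, retain one edge between each pair, and fix every other edge variable to zero. The resulting face is an exact compact formulation for $K_n$. Construct (5) for this face.

The tests are nonnegative on the whole polyhedron, and $g\ge-B$ on the unit cube for an easily computed $B\ge0$. Add $B+1$ times the number of violated edge fixings, which is an affine function of $x$. The objective is unchanged on the face and is at least $1$ at every feasible point outside it. ∎

Replacing each vertex of $K_n$ by a path gives such graphs of maximum degree three. Theorem 1 also covers every polynomial-time constructible extension of the rooted arborescence polytope of the complete digraph, including Wong's flow formulation [9]. One only has to define each edge variable as the sum of its two arc variables.

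## 3 Verification, attribution and status

The proof uses the PCP theorem, the Farkas lemma and polynomial-time linear programming. It does not depend on machine computation. Martin's system offers a hand check of (4). There the slack of a set containing $q$ is the sum of the root-$q$ variables on the arcs entering it. With these multipliers, (4) reduces to the root-$q$ variable of the single arc $(t,r)$. This is the kind of cost that [1] places at a clause root.

The layered graph applies the clause–variable–hub construction of [1] twice in succession. Identity (3) is Yannakakis's factorization of slacks [10]. Lemma 3 adapts the reasoning of the disjointness bounds of Razborov [11] and of Bar-Yossef, Jayram, Kumar and Sivakumar [12]. Hiding a special block among symmetric ones is also central to Rothvoss's argument [6]. Pelleriti and Pokutta [13] use stars with randomly selected leaves to bound the size of spanning tree formulations. I know of no earlier hardness theorem that applies to all exact compact formulations of spanning trees.

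The hypotheses of Theorem 2 cannot simply be deleted. For bounded $s$, the inequalities (2) can be listed without auxiliary variables, and the greedy algorithm optimizes over the tree vectors. For $\eta=0$, the indegree constraints of a single orientation imply (2), and Edmonds's algorithm [14] optimizes over the arborescences. In these two examples $X_n$ is not cut out by integrality alone.

No claim is made about mixed-integer programs with relaxations weaker than Theorem 2 requires, or about semidefinite formulations. For Martin's system, [1] has a deterministic reduction with costs in $\{0,1,2\}$. Whether the general reduction can be made deterministic is left open.

**AI assistance and review.** This note was written by an AI system and has not been refereed.
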